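# A SHORT PROOF FOR THE GRADIENT PROJECTION ALGORITHM OF MOHAMMED, HUMMEL AND ZUCKER

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mohammed, Hummel and Zucker gave a finite algorithm for finding a steepest feasible direction at a point of the probability simplex. We derive both its termination and its correctness from one inequality, which says that a sum is largest when exactly its negative optional terms are left out. One substitution in this inequality bounds the number of passes. A second, followed by the Cauchy–Schwarz inequality, shows that the output is optimal. The proof covers every input, including those with output zero, and uses no theorem of optimization.

## Section 1. Statement of the Problem

Fix a point $x \in \mathbb{R}^n$ whose coordinates are nonnegative and sum to 1, and put

$$D = \{ i \mid x_i = 0 \}.$$

Some coordinate of $x$ is positive, so $\#D < n$. With $\|\cdot\|$ denoting the Euclidean norm, the feasible directions at $x$ form the set

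$$F_x = \Big\{ v \in \mathbb{R}^n \;\Big|\; \sum_{i=1}^n v_i = 0,\quad v_i \ge 0 \text{ for } i \in D,\quad \|v\| \le 1 \Big\}.$$

**Problem P:** Given $q \in \mathbb{R}^n$, find a vector $u \in F_x$ at which the function $v \mapsto q\cdot v$ takes its maximum on $F_x$.

When $q$ is the gradient of a function at $x$, a solution is a direction of steepest ascent within the simplex. In relaxation labeling, $x$ lists the weights of the labels of an object, and the solution determines how these weights are updated. The main theorem of Mohammed, Hummel and Zucker [1] is that the algorithm recalled in Section 3 solves Problem P for all $x$ and $q$. We give a shorter proof of that theorem and of their bound on the number of passes.

## Section 2. Methods of Proof

The proof in [1] has three stages. An induction shows that the index sets built by the algorithm are nested. Next, a maximizer is shown to vanish on the final index set: otherwise one coordinate could be redistributed, and estimates of the norm and the objective would give a contradiction. Finally, the problem that remains is solved by orthogonal projection.

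The shortest earlier route known to us is also indicated in [1], for nonzero output. It keeps the induction and replaces the other two stages by the Kuhn–Tucker conditions. One checks feasibility, supplies multipliers, verifies stationarity, signs and complementary slackness, and appeals to the sufficiency of these conditions.

Later work mostly treats nearest points. The nearest point to $q$ in the tangent cone at $x$ is described by Lahkar and Sandholm [2], and through the Kuhn–Tucker conditions by Gupta, Mortagy and Pokutta [3, Section 7.3]. It can also be recognized by Moreau's decomposition [4]. To obtain the theorem from such a description, one must still analyze the loop and pass from the nearest point to Problem P. For nearest points in the simplex itself, Michelot [5] gave a closely related iteration, refined by Condat [6], and Cominetti, Mascarenhas and Silva [7] gave a Newton method. Wang and Carreira-Perpiñán [8] gave a short Kuhn–Tucker proof for the method based on sorting.

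In the proof below, termination and optimality come from the same termwise comparison of two sums. That comparison does not require the index sets to be nested, so there is no induction hypothesis to carry. It applies to every feasible direction, so there is no need to locate a maximizer first or to set up optimality conditions. Apart from it, we need only the feasibility check and the Cauchy–Schwarz inequality, both used as in [1].

Each use of the comparison has a classical ancestor. The first is the reason that successive ratios increase in Dinkelbach's method for fractional programming [9]. The second is weak duality written out, with the final threshold in the role of the multiplier identified in [1]. We claim neither idea as new. The simplification lies in seeing that, for this algorithm, they are two cases of one inequality.

## Section 3. The Algorithm and its Termination

The algorithm of [1] starts from $S_1 = \emptyset$ and runs as follows.

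1. For $k = 1, 2, \ldots$, perform pass $k$ by computing
$$t_k = \frac{1}{n - \#S_k}\sum_{i \notin S_k} q_i, \qquad S_{k+1} = \{ i \in D \mid q_i < t_k \}.$$
Stop after the first pass $N$ for which $S_{N+1} = S_N$.

2. Put $y_i = 0$ for $i \in S_N$, and $y_i = q_i - t_N$ for $i \notin S_N$.

3. Return $u = y/\|y\|$ if $y \ne 0$, and $u = 0$ if $y = 0$.

Every $S_k$ lies in $D$, so the denominators $n - \#S_k$ are positive.

**Lemma.** At any pass $k$, if $S \subseteq D$ and $v \in \mathbb{R}^n$ has $v_i \ge 0$ for all $i \in D$, then

$$\sum_{i \notin S} (q_i - t_k)\,v_i \;\le\; \sum_{i \notin S_{k+1}} (q_i - t_k)\,v_i . \tag{1}$$

*Proof.* A term appearing only on the left has $i \in S_{k+1}$, so $q_i < t_k$ and $v_i \ge 0$, and the term is at most zero. A term appearing only on the right has $i \in D \setminus S_{k+1}$, so $q_i \ge t_k$ and $v_i \ge 0$, and the term is at least zero. ∎

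**Proposition.** We have $S_1 \subseteq S_2 \subseteq \cdots$, and the algorithm stops after at most $\#D + 1$ passes.

*Proof.* If pass $k$ is not the last, then (1) with $S = S_k$ and $v = (1,\ldots,1)$ reads

$$0 \le (n - \#S_{k+1})(t_{k+1} - t_k).$$

So the thresholds never decrease, and the sets they define, preceded by $S_1 = \emptyset$, are nested. Each pass that does not stop therefore adds an element of $D$, which can happen at most $\#D$ times. ∎

## Section 4. Proof of Correctness

**Theorem.** For every $x$ in the simplex and every $q \in \mathbb{R}^n$, the vector $u$ returned by the algorithm is a solution of Problem P.

*Proof.* The definition of $t_N$ gives $\sum_i y_i = 0$, and $S_N = S_{N+1}$ gives $y_i \ge 0$ for $i \in D$. Hence $u \in F_x$.

Let $v \in F_x$. Using $\sum_i v_i = 0$, then (1) with $k = N$ and $S = \emptyset$, and then the Cauchy–Schwarz inequality, we get

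$$q\cdot v \;=\; \sum_{i=1}^n (q_i - t_N)\,v_i \;\le\; \sum_{i \notin S_N} (q_i - t_N)\,v_i \;=\; y\cdot v \;\le\; \|y\| . \tag{2}$$

For $v = u$ both inequalities are equalities, because $u$ vanishes on $S_N$ and $y \cdot u = \|y\|$, whether or not $y = 0$. Thus $q\cdot v \le \|y\| = q\cdot u$ for all $v \in F_x$. ∎

**Remark.** The lemma on maximizers in [1] now follows as a by-product. Any solution $v$ of Problem P gives equality throughout (2). The two sides of the first inequality differ by $\sum_{i \in S_N} (t_N - q_i)v_i$, where each $t_N - q_i$ is positive and each $v_i$ is nonnegative. So $v$ vanishes on $S_N$. If $y \ne 0$, equality in the second inequality forces $v = u$, so in that case the solution is unique.
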